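# A Short Proof of Asymptotic Normality in Kernel Regression with a Recurrent Markov Regressor and Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Tjøstheim showed that the kernel regression estimator with a $d$-dimensional $\beta$-null recurrent regressor is asymptotically normal at rate $\sqrt{n(T)h^d}$, where $n(T)$ counts regenerations and $h$ is the bandwidth. We give a short, self-contained proof. As in their setting, the chain satisfies a one-step minorization, the kernel windows lie in a small set, the regression function and invariant density are locally smooth, the bandwidth undersmooths, and the standardized errors are i.i.d. and independent of the regressor. One second moment inequality controls the denominator, the conditional variance and the bias. Normality then follows by conditioning on the regressor. The proof uses no limit theorem for null recurrent chains, no regular variation and only two moments of the errors. It also gives consistency of the two-step volatility estimator.

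**Keywords:** $\beta$-null recurrence; Harris recurrence; kernel regression; Poisson equation; split chain

**JEL classifications:** C13; C14; C22

## 1. Introduction

A null recurrent regressor visits a neighbourhood of a given point infinitely often, but the number of visits up to time $T$ need not concentrate around any deterministic value. This is the main obstacle to a limit theory for kernel estimators. Karlsen and Tjøstheim [1] overcame it for autoregressions driven by $\beta$-null recurrent Markov chains, and Karlsen *et al.* [2] did so for cointegrating regressions. Wang and Phillips [3] treated integrated regressors by local time methods.

Cai and Tjøstheim [4] extended the Markov chain approach to several regressors and heteroscedastic errors. Their main result, Theorem 1 of [4], states that the local constant estimator is asymptotically normal. Their proof cuts the denominator and the bias into regeneration blocks and takes the normal limit from Theorem 3.5 of [2]. That theorem was designed for dependent errors. It rests on the joint regeneration structure of regressor and error, on higher moment bounds for block sums, and on the central limit theory of [1] for a random number of blocks whose lengths have regularly varying tails.

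We show that this machinery can be removed. Given the regressors, the noise in the estimator is a weighted sum of i.i.d. variables, so the randomness of the number of visits does no harm. It remains to evaluate three sums over the regressor path. One inequality (Lemma 1) handles all three, and it is proved by expanding a square. The bandwidth conditions involve only the order of magnitude of $n(T)$, which follows from a waiting time argument (Lemma 2). The only Markov chain theory used is the construction of the split chain.

The ingredients have a history. Splitting is due to Nummelin (see [5]) and to Athreya and Ney [6]. The bounded solution of the Poisson equation in Lemma 1 belongs to the theory of special functions of Neveu [7]; see also [5]. Lemma 2 is a form of Chen's [8] theorem on deterministic equivalents. The closest work in method is that of Löcherbach and Loukianova, who applied deterministic equivalents to kernel estimation for recurrent diffusions [9]. In [10] they proved deviation inequalities for special functions, and Remark 3.2 there is a continuous time version of our first moment bound. Lemma 3 is the classical central limit theorem for weighted sums [11], applied conditionally on the design in the usual way.

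Nonparametric estimation under recurrence assumptions more general than $\beta$-null recurrence has also been studied by Guerre [12], Schienle [13], Bandi and Moloche [14], and Bertail *et al.* [15]. Our contribution is the reduction of the theorem of [4] to three elementary lemmas, each proved in full below.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. Appendix A gives the Markov chain definitions and Appendix B the proofs.

Limits are as $T\to\infty$. We write $\to_d$ and $\to_p$ for convergence in distribution and in probability, and $\mu(f)=\int f\,d\mu$. All functions are measurable. A ratio is set to zero when its denominator vanishes; in each case this has probability tending to zero.

## 2. Model and Estimation

The observations satisfy

$$
y_t=g(x_t)+\sigma(x_t)e_t,\qquad t=1,\dots,T, \tag{1}
$$

where $\{x_t\}$ is a Markov chain with values in $\mathbb R^d$. Examples with $\beta=1/2$, including cointegrated and threshold cointegrated systems, can be found in Section 2 of [4].

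Fix a point $x$, a kernel $K$ and a deterministic bandwidth $h=h_T>0$. With $K_h(y)=K((y-x)/h)$, the local constant estimator is

$$
\widehat g(x)=\frac{\sum_{t=1}^T K_h(x_t)y_t}{\sum_{t=1}^T K_h(x_t)}. \tag{2}
$$

Put $w_t=K_h(x_t)\sigma(x_t)$ and

$$
S_T=\sum_{t=1}^T K_h(x_t),\qquad V_T=\sum_{t=1}^T w_t^2,\qquad B_T=\sum_{t=1}^T K_h(x_t)\{g(x_t)-g(x)\}.
$$

These three sums depend on the regressor alone, and

$$
\widehat g(x)-g(x)=\frac{B_T+\sum_{t=1}^T w_te_t}{S_T}. \tag{3}
$$

## 3. Asymptotic Theory

Small sets, the invariant measure $\pi_s$, the regeneration count $n(T)$ and the slowly varying function $L_s$ are defined in Appendix A. We make the following assumptions.

**A.1.** The chain $\{x_t\}$ is Harris recurrent, satisfies the minorization (A1), and has an arbitrary initial law. Near $x$, the measure $\pi_s$ has a Lipschitz density $p_s$, and $p_s(x)>0$. The function $\sigma$ is positive and is continuous at $x$. The sequence $\{e_t\}$ is i.i.d. and independent of $\{x_t\}$, with $Ee_1=0$ and $Ee_1^2=1$.

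**A.2.** The function $g$ is twice continuously differentiable near $x$.

**A.3.** The kernel $K$ is a bounded, compactly supported probability density on $\mathbb R^d$ with $\int zK(z)\,dz=0$. There is a small set $C$ such that, for all sufficiently small $h$, $K_h$ vanishes at every state outside $C$.

**A.4.** We have $h\to0$, $u(T)h^d\to\infty$ and $u(T)h^{d+4}\to0$. Here $u(T)=T^\beta L_s(T)$ if the chain is $\beta$-null recurrent, and $u(T)=E\,n(T)$ otherwise.

**Remark.** These assumptions cover Assumptions A.1–A.4 of [4], with the same range of bandwidths. We have written out three conventions that [4] inherits from [1,2]:

- The minorization holds in one step. This defines $n(T)$ and fixes the scale of $\pi_s$.
- The density is positive at $x$, as the limiting variance requires.
- The small set condition concerns the kernel window around $x$. It holds whenever $x$ has a small neighbourhood.

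See Equation (2.2) and Conditions $B_2$ and $B_3$ of [2]. Unlike [4], we do not require $\beta$-null recurrence, $4+\delta$ error moments, a product kernel, or Lipschitz continuity of $\sigma$ and of the second derivatives of $g$.

The proof rests on three lemmas.

**Lemma 1.** *Let the chain be Harris recurrent and satisfy (A1), and let $\eta$ be a small function. Put*

$$
D_T(f)=\sum_{t=1}^T f(x_t)-n(T)\,\pi_s(f).
$$

*There is a finite constant $c$ such that, for every initial law, every $T$ and every $f$ with $|f|\le\eta$,*

$$
|E\,D_T(f)|\le c,\qquad E\,D_T(f)^2\le c\,\{1+\pi_s(|f|)\,E\,n(T)\}.
$$

**Remark.** The constant does not depend on $f$, so $f$ may change with $T$. The factor $\pi_s(|f|)$ supplies the volume $h^d$ of the window.

**Lemma 2.** *Let the chain be Harris recurrent and satisfy (A1), and define $u(T)$ as in Assumption A.4. For every initial law, $E\,n(T)=O(u(T))$, and both $n(T)/u(T)$ and $u(T)/n(T)$ are $O_P(1)$.*

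**Lemma 3.** *Let $\{e_t\}$ be as in Assumption A.1. If $V_T\to_p\infty$ and $\max_{t\le T}|w_t|\le c$ for a constant $c$ and all large $T$, then*

$$
V_T^{-1/2}\sum_{t=1}^T w_te_t\to_d N(0,1).
$$

Together they give the main result, which contains Theorem 1 of [4].

**Theorem 1.** *If Assumptions A.1–A.4 hold, then*

$$
\sqrt{n(T)h^d}\,\{\widehat g(x)-g(x)\}\to_d N\!\left(0,\ \frac{\sigma^2(x)}{p_s(x)}\int K^2(z)\,dz\right).
$$

Inference requires an estimate of $\sigma^2(x)$. The estimator of [4] uses a second bandwidth $h_\sigma$:

$$
\widehat\sigma^2(x)=\frac{\sum_{t=1}^T K_{h_\sigma}(x_t)\{y_t-\widehat g(x)\}^2}{\sum_{t=1}^T K_{h_\sigma}(x_t)}. \tag{4}
$$

**A.5.** Assumption A.4 also holds with $h_\sigma$ in place of $h$.

**Theorem 2.** *If Assumptions A.1–A.5 hold, then $\widehat\sigma^2(x)\to_p\sigma^2(x)$.*

**Remark.** The proof of Theorem 1 shows that $S_T/(n(T)h^d)\to_p p_s(x)$. Under Assumptions A.1–A.5 we therefore recover the studentized limit of [4],

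$$
\left(\frac{S_T}{\widehat\sigma^2(x)\int K^2(z)\,dz}\right)^{1/2}\{\widehat g(x)-g(x)\}\to_d N(0,1). \tag{5}
$$

## 4. Conclusions

The normal limit of [4] follows from a second moment bound for the regressor, the order of magnitude of $n(T)$, and a characteristic function estimate for the errors. Block sums, the compound chain $\{x_t,e_t\}$ and the Mittag-Leffler limit of $n(T)$ are not needed. The argument relies on the errors being i.i.d. and independent of the regressor, as assumed in [4]. It does not replace the theory of [2] for serially dependent or endogenous errors.

## Appendix

### A. Some Markov Theory

The framework is that of [1,2,4]. Let $\{x_t,\ t\ge0\}$ have transition kernel $P$ on a Borel subset of $\mathbb R^d$. We write $\Pr_\lambda$ and $E_\lambda$ when the initial law is $\lambda$.

**Definition 1.** A $\phi$-irreducible chain is *Harris recurrent* if, from every starting point, it almost surely visits each set of positive $\phi$-measure infinitely often. A function $\eta\ge0$ with $\phi(\eta)>0$ is *small* if

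$$
P^\ell(y,\cdot)\ge b\,\eta(y)\rho(\cdot)\quad\text{for all } y,
$$

for some integer $\ell\ge1$, constant $b>0$ and probability measure $\rho$. A set is small if its indicator is small.

The minorization condition is

$$
P(y,\cdot)\ge s(y)\nu(\cdot)\quad\text{for all }y, \tag{A1}
$$

where $0\le s\le1$, $\phi(s)>0$ and $\nu$ is a probability measure. Define

$$
H(y,\cdot)=P(y,\cdot)-s(y)\nu(\cdot),\qquad G=\sum_{j\ge0}H^j,\qquad \pi_s=\nu G. \tag{A2}
$$

The *split chain* attaches a mark $Y_t\in\{0,1\}$ to each $x_t$. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and $Y_0,\dots,Y_{t-1}$. Given $\mathcal F_t$, the mark $Y_t$ equals $1$ with probability $s(x_t)$. The next state is then drawn from $\nu$ if $Y_t=1$, and from $H(x_t,\cdot)/(1-s(x_t))$ if $Y_t=0$. Thus, for bounded $F$,

$$
E(Y_t\mid\mathcal F_t)=s(x_t),\qquad E(F(x_{t+1})\mid\mathcal F_t)=PF(x_t). \tag{A3}
$$

Harris recurrence gives $\sum_t s(x_t)=\infty$ almost surely. By the conditional Borel–Cantelli lemma, $Y_t=1$ at infinitely many times $\tau_0<\tau_1<\cdots$. The chain restarts from $\nu$ after each of them. Hence the gaps $\tau_k-\tau_{k-1}$, $k\ge1$, are i.i.d., and their law does not depend on the initial law. The number of regenerations is

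$$
n(T)=\max\{k:\tau_k\le T\},
$$

with $n(T)=0$ if $\tau_0>T$. It increases to infinity almost surely, so $E\,n(T)\to\infty$.

**Definition 2.** For $0<\beta<1$, the chain is *$\beta$-null recurrent* if

$$
E_\lambda\sum_{t=1}^T\eta(x_t)\sim\frac{\pi_s(\eta)}{\Gamma(1+\beta)}\,T^\beta L_s(T) \tag{A4}
$$

for some initial law $\lambda$, small function $\eta$ with $\pi_s(\eta)>0$, and slowly varying function $L_s$.

### B. Mathematical Proofs

**Proof of Lemma 1.** We first show that $G\eta$ is bounded. Since $s=1-H1$, the partial sums of $Gs$ telescope, and $Gs\le1$. Hence, for $0\le\psi\le1$,

$$
GP\psi=GH\psi+\nu(\psi)\,Gs\le G\psi+1 .
$$

By induction, $GP^ks\le k+1$. Take $\ell,b,\rho$ from Definition 1. By recurrence, $\rho(P^js)>0$ for some $j$. Applying $G$ to the inequality $b\,\rho(P^js)\,\eta\le P^{\ell+j}s$ shows that $M=\sup G\eta$ is finite.

Now let $|f|\le\eta$ and $F=Gf$. Then $|f|$, $|F|$ and $\pi_s(|f|)$ are all at most $M$. From $F=f+HF$ and $\nu(F)=\pi_s(f)$ we get the Poisson equation

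$$
f-\pi_s(f)\,s=F-PF .
$$

Put $Z_t=f(x_t)-\pi_s(f)Y_t$. By (A3), $E(Z_t\mid\mathcal F_t)=E(F(x_t)-F(x_{t+1})\mid\mathcal F_t)$. Telescoping gives

$$
|E(Z_t+\dots+Z_T\mid\mathcal F_t)|=|E(F(x_t)-F(x_{T+1})\mid\mathcal F_t)|\le2M. \tag{B1}
$$

In particular, $|E\sum_{t=1}^TZ_t|\le 2M$. Let $N=\sum_{t=1}^TY_t$. The same bound with $|f|$ in place of $f$ gives

$$
\sum_{t=1}^TE|Z_t|\le E\sum_{t=1}^T|f(x_t)|+\pi_s(|f|)\,EN\le 2M+2\pi_s(|f|)\,EN .
$$

The variable $Z_t$ is $\mathcal F_{t+1}$-measurable and $|Z_t|\le2M$. Expanding the square and using (B1), we obtain

$$
\begin{aligned}
E\Big(\sum_{t=1}^TZ_t\Big)^2
&=\sum_{t=1}^TE\Big[Z_t\Big\{Z_t+2E\Big(\sum_{r=t+1}^TZ_r\,\Big|\,\mathcal F_{t+1}\Big)\Big\}\Big]\\
&\le 6M\sum_{t=1}^TE|Z_t|\ \le\ 12M\{M+\pi_s(|f|)\,EN\}.
\end{aligned}
$$

Finally, $n(T)\le N\le n(T)+1$. Thus $D_T(f)$ differs from $\sum_{t=1}^TZ_t$ by at most $M$, and $\pi_s(|f|)\,EN\le\pi_s(|f|)\,E\,n(T)+M$. Both bounds follow. □

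**Proof of Lemma 2.** Let $\lambda$ and $\mu$ be any two initial laws. Fix an integer $k\ge1$ and put $q=\Pr(\tau_k-\tau_0>T/2)$, which is the same under both. We claim that $q\le 2k/E_\lambda n(T)$.

We may assume $q>0$. Among the i.i.d. variables $\tau_{jk}-\tau_{(j-1)k}$, $j\ge1$, let $J$ be the index of the second one that exceeds $T/2$. Then $EJ=2/q$ and $\tau_{Jk}>T$, so $n(T)<Jk$. Taking expectations proves the claim. Consequently,

$$
\Pr\nolimits_\mu\{n(T)<k\}=\Pr\nolimits_\mu(\tau_k>T)\le\Pr\nolimits_\mu(\tau_0>T/2)+\frac{2k}{E_\lambda n(T)} .
$$

For $\epsilon>0$, the choice $k=\lceil\epsilon E_\lambda n(T)\rceil$ gives

$$
\limsup_{T\to\infty}\ \Pr\nolimits_\mu\{n(T)<\epsilon\,E_\lambda n(T)\}\le2\epsilon. \tag{B2}
$$

With $\epsilon=1/4$, this shows that $\liminf E_\mu n(T)/E_\lambda n(T)\ge1/8$. Exchanging $\lambda$ and $\mu$ gives $E_\mu n(T)=O(E_\lambda n(T))$. Together with (B2) and Markov's inequality, this proves the lemma with $E_\lambda n(T)$ in place of $u(T)$, for any $\lambda$.

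It remains to treat $u(T)=T^\beta L_s(T)$. Take $\lambda$ and $\eta$ from (A4). The first bound of Lemma 1, with $f=\eta$, gives $E_\lambda n(T)\sim u(T)/\Gamma(1+\beta)$, which completes the proof. □

**Proof of Lemma 3.** Let $\varphi$ be the characteristic function of $e_1$. Since $\varphi(v)=1-v^2/2+o(v^2)$,

$$
\omega(r)=\sup_{0<|v|\le r}v^{-2}\,|\varphi(v)-e^{-v^2/2}|\to0\quad\text{as }r\downarrow0 .
$$

Fix $\theta\ne0$. On the event $V_T>0$, put $v_t=\theta w_t/\sqrt{V_T}$, so that $\sum_tv_t^2=\theta^2$. Given $\{x_t\}$, the characteristic function of $V_T^{-1/2}\sum_tw_te_t$ at $\theta$ is $\prod_t\varphi(v_t)$. Comparing two products whose factors have modulus at most one, we get

$$
\Big|\prod_{t=1}^T\varphi(v_t)-e^{-\theta^2/2}\Big|\le\sum_{t=1}^T|\varphi(v_t)-e^{-v_t^2/2}|\le\theta^2\,\omega\big(c|\theta|/\sqrt{V_T}\big)\to_p0 .
$$

By bounded convergence, the unconditional characteristic function tends to $e^{-\theta^2/2}$. □

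**Proof of Theorem 1.** Write $m_T=n(T)h^d$. Lemma 2 and Assumption A.4 give

$$
m_T\to_p\infty,\qquad h^4m_T\to_p0,\qquad 1+E\,m_T=O_P(m_T).
$$

Suppose that $|f_h|\le c_0K_h$ for a constant $c_0>0$ and all small $h$. Then $\pi_s(|f_h|)=O(h^d)$, and $|f_h|$ is dominated by the fixed small function $c_0(\sup K)1_C$. Lemma 1 and Chebyshev's inequality yield

$$
\sum_{t=1}^Tf_h(x_t)=m_T\,h^{-d}\pi_s(f_h)+O_P(\sqrt{m_T}). \tag{B3}
$$

The three functions $K_h$, $K_h^2\sigma^2$ and $K_h\{g-g(x)\}/h$ all satisfy such a bound. The substitution $y=x+hz$ gives

$$
h^{-d}\pi_s(K_h)\to p_s(x),\qquad h^{-d}\pi_s(K_h^2\sigma^2)\to\kappa:=p_s(x)\sigma^2(x)\int K^2(z)\,dz .
$$

For the third function, Taylor's formula, the Lipschitz property of $p_s$ and $\int zK(z)\,dz=0$ give

$$
h^{-d}\pi_s\Big(K_h\frac{g-g(x)}{h}\Big)=\int K(z)\{z^\top\nabla g(x)+O(h)\}\{p_s(x)+O(h)\}\,dz=O(h),
$$

where the remainders are uniform on the support of $K$. By (B3), therefore,

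$$
\frac{S_T}{m_T}\to_pp_s(x),\qquad \frac{V_T}{m_T}\to_p\kappa,\qquad \frac{B_T}{\sqrt{m_T}}=O(h^2\sqrt{m_T})+O_P(h)\to_p0. \tag{B4}
$$

Since $\kappa>0$, we have $V_T\to_p\infty$. The weights $w_t$ are uniformly bounded for small $h$, so Lemma 3 applies. By (3), (B4) and Slutsky's theorem,

$$
\sqrt{m_T}\,\{\widehat g(x)-g(x)\}
=\frac{m_T}{S_T}\left(\frac{B_T}{\sqrt{m_T}}+\sqrt{\frac{V_T}{m_T}}\;\frac{\sum_{t=1}^Tw_te_t}{\sqrt{V_T}}\right)\to_dN\!\left(0,\frac{\kappa}{p_s^2(x)}\right).
$$

This is the stated limit. □

**Proof of Theorem 2.** Put $a_t=K_{h_\sigma}(x_t)/\sum_{r=1}^TK_{h_\sigma}(x_r)$. By (B4) with bandwidth $h_\sigma$, the denominator tends to infinity in probability. Hence $\sum_ta_t=1$ with probability tending to one, and $\max_ta_t\to_p0$.

The characteristic function $\chi$ of $e_1^2-1$ satisfies $\chi(v)=1+o(|v|)$. For each $\theta$, therefore,

$$
\Big|\prod_{t=1}^T\chi(\theta a_t)-1\Big|\le\sum_{t=1}^T|\chi(\theta a_t)-1|\to_p0 .
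$$

Conditioning on $\{x_t\}$ as in Lemma 3 gives $\sum_ta_t(e_t^2-1)\to_p0$. Thus $R_T=(\sum_ta_te_t^2)^{1/2}\to_p1$.

By Theorem 1 and the continuity of $g$ and $\sigma$ at $x$,

$$
\delta_T=|\widehat g(x)-g(x)|+\sup_{y:\,K_{h_\sigma}(y)>0}\{|g(y)-g(x)|+|\sigma(y)-\sigma(x)|\}\to_p0 .
$$

Whenever $a_t>0$, we have $|y_t-\widehat g(x)-\sigma(x)e_t|\le\delta_T(1+|e_t|)$. Minkowski's inequality with weights $a_t$ now gives

$$
|\widehat\sigma(x)-\sigma(x)R_T|\le\delta_T(1+R_T)\to_p0 ,
$$

and the theorem follows. □
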